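\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\diag{\mathrm{diag}}
\newcommand\tr{\mathrm{tr}}
\newcommand\Var{\mathrm{Var}}
\newcommand\Cov{\mathrm{Cov}}
\newcommand\En{\mathcal{E}}

\title{Exact $E$-, $A$- and $R$-optimal block designs for treatment-control comparisons with low replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider exact designs for comparing $v$ test treatments with a control in $d$ blocks of a common size $q$. We obtain an $E$-optimal design whenever $d\lfloor q/2\rfloor<v\leq d(q-1)$, that is, throughout the upper half of the feasible range of $v$. The design joins the blocks into chains of nearly equal lengths. Let $t=\lfloor q-v/d\rfloor$. For $q\geq 2t+2$, we find all designs that minimize the sum of the variances and the absolute covariances of the comparisons, and we determine when they are $E$-optimal. For large blocks, we also find all $A$-optimal designs (if $q\geq t+1+\frac32(t+3)^3$, where the constant $\frac32$ cannot be reduced) and all $R$-optimal designs (if $q\geq t+1+180(t+2)^4\log(dq-v+1)$). Under the last condition, the $A$-optimal designs are $R$-optimal if and only if $d$ divides $v$. Optimality is always among all designs with the given $v$, $d$ and $q$, and no divisibility conditions are imposed.
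\end{abstract}

\section{Introduction}

Suppose that many test treatments are to be screened against a control in a blocked experiment, and that the number of trials is too small to replicate all of them. This is the usual situation in early-generation variety trials. We use the model
$$Y_p=\mu+\tau_{i(p)}+\theta_{k(p)}+\varepsilon_p,\quad p=1,\ldots,n,$$
in which trial $p$ receives treatment $i(p)\in\{0,\ldots,v\}$ and lies in block $k(p)\in\{1,\ldots,d\}$. Every block has size $q$, so $n=dq$. The errors are uncorrelated and have mean zero and a common variance, which we set to one. The control has label $0$, and the contrasts of interest are $\tau_i-\tau_0$, $1\leq i\leq v$.
\bigskip

The classical exact results for this problem, surveyed by \cite{HedayatEA}, rest on balance. The $A$-optimal designs of \cite{MajumdarNotz}, \cite{HedayatMajumdar} and \cite{Stufken} are balanced in the sense of \cite{BechhoferTamhane}: in particular, all pairs of test treatments meet equally often. The $E$-optimal designs of \cite{MajumdarNotz}, \cite{MorganWang} and \cite{Rosa} give the control half of each block, up to rounding. \cite{Rosa} found two coincidences among the criteria. These $E$-optimal designs also minimize the sum of the variances and the absolute covariances of the estimators, and the $A$-optimal designs of \cite{MajumdarNotz} are also $R$-optimal.

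When $v$ exceeds $n/2$, the control cannot have half of the trials, and pairwise balance is generally out of reach. The designs in use then include the augmented designs of \cite{Federer}, in which only controls are replicated. \cite{Mukerjee} gave efficiency bounds within the class of augmented designs, and \cite{BaileyMukerjee} did so within the class of designs with replications one and two. Exact optimality for a minimal or nearly minimal number of trials, including comparisons with a control, was studied by \cite{DeyEA}; that setting lies at the extreme end of the range considered here. For blocks of size two, \cite{JohnsonWalters} obtained asymptotic bounds for the $A$-criterion.
\bigskip

In this paper, we first solve the $E$-optimality problem for all feasible parameters with $v>d\lfloor q/2\rfloor$, by giving the optimal value and a design that attains it. The designs of \cite{MajumdarNotz} cover at most one value of $v$ in this range, namely $v=d(q+1)/2$ for odd $q$. In almost the same range, we find all designs that minimize the sum of the variances and the absolute covariances. We then find all $A$-optimal and all $R$-optimal designs, provided that the blocks are sufficiently large relative to $(n-v)/d$; for $R$-optimality the required size also grows logarithmically with $d$. The four criteria select three different structures, and in these ranges we can say exactly when the two coincidences of \cite{Rosa} persist.

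The proofs use the standard representation of a block design as an electrical network (\cite{Tjur}, \cite{BaileyCameron}). For $E$-optimality, we attach weights to the trials by means of a positive vector, much as \cite{LuMan} do for spectral radii of hypergraphs. This gives a packing problem, which we treat with a rounding function similar to the dual feasible functions of bin packing (\cite{FeketeSchepers}).

\subsection{Experimental designs}

An exact design $\xi$ specifies the number $\xi(i,k)$ of trials with treatment $i$ in block $k$. We write $X(\xi)=(\xi(i,k))_{i,k}$, $Z=(\xi(i,k))_{i>0,k}$, $z_k=\xi(0,k)$ and $r_i=\sum_k\xi(i,k)$. The information matrix for the treatment-control comparisons is
$$N=\diag(r_1,\ldots,r_v)-q^{-1}ZZ^T .$$
The design is feasible if $N$ is positive definite, and then $N^{-1}$ is the covariance matrix of the least squares estimators. Let $D(v,d,q)$ be the class of all feasible designs, binary or not. A design is $E$-optimal if it maximizes the smallest eigenvalue $\lambda_{\min}(N)$ in this class, $A$-optimal if it minimizes $\tr\,N^{-1}$, and $R$-optimal if it minimizes $\Psi_R=\prod_i(N^{-1})_{ii}$.

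Let $\Gamma$ be the bipartite multigraph whose vertices are the test treatments and the blocks, with one edge for each trial of a test treatment. For a function $f$ on the vertices, define the energy
$$\En(f)=\sum_{i>0}\sum_k\xi(i,k)\big(f(i)-f(k)\big)^2+\sum_kz_kf(k)^2 .$$
If the values at the test treatments form the vector $x$, the minimum of $\En$ over the values at the blocks is $x^TNx$. For a feasible design, the matrix of $\En$ is therefore positive definite, and its inverse $G$ contains $N^{-1}$ as a principal submatrix. A positive definite matrix with non-positive off-diagonal elements has a non-negative inverse (\cite{BermanPlemmons}, Theorem 6.2.3), so $G$ is non-negative. For any vector $w$,
\begin{equation}\label{eVar}
w^TGw=\max_f\big(2w^Tf-\En(f)\big).
\end{equation}
We write $R_o=G_{oo}$ for a vertex $o$; it is the effective resistance between $o$ and the control. The formula for a partitioned inverse gives
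\begin{equation}\label{eRi}
\Var(\widehat{\tau_i-\tau_0})=R_i=\frac1{r_i}+\frac1{r_i^2}\sum_{k,l}\xi(i,k)\xi(i,l)G_{kl}.
\end{equation}
In particular, $R_i=1+R_k$ for an unreplicated treatment $i$ in block $k$.
\bigskip

A feasible design is connected, which requires $n\geq v+d$. We define integers $t\geq1$, $s$, $u$, $c$ and $h$ by
$$n-v=td+s,\quad 0\leq s<d,\qquad u=q-t-1,\qquad c=d-s,\qquad h=\lfloor d/c\rfloor .$$
Then $v=ud+c$, and every design satisfies
\begin{equation}\label{eSpare}
r_0+\sum_{i>0}(r_i-1)=td+s .
\end{equation}
The condition $v>d\lfloor q/2\rfloor$ is equivalent to $q\geq2t+1$, and we assume it throughout. Thus $u\geq1$.

An \emph{augmented design} has $t$ control trials in each of $c$ blocks, $t+1$ in each of the other $s$ blocks, and no replicated test treatment. For the other two structures, put $t$ control trials in every block and divide the blocks into $c$ groups, each of size $h$ or $h+1$. In a \emph{chain design}, the blocks of each group are ordered, and every two consecutive blocks share one test treatment, which occurs nowhere else. In a \emph{star design}, each group has its own test treatment that occurs once in every block of the group. In both cases, the remaining test treatments are unreplicated. These structures are related to the chain block designs of \cite{YoudenConnor} and to the queen-bee designs discussed by \cite{BaileyCameron}.

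For $v=7$, $d=3$ and $q=4$, the matrices $X(\xi)$ of the augmented, chain and star designs are, respectively,
\begin{equation}\label{eExample}
\begin{pmatrix}1&2&2\\1&0&0\\1&0&0\\1&0&0\\0&1&0\\0&1&0\\0&0&1\\0&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&1\\1&0&0\\1&0&0\\1&1&0\\0&1&0\\0&1&1\\0&0&1\\0&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&1\\1&1&1\\1&0&0\\1&0&0\\0&1&0\\0&1&0\\0&0&1\\0&0&1\end{pmatrix}.
\end{equation}
The three structures coincide if $s=0$, that is, if $d$ divides $v$.

\section{$E$-optimality}

\subsection{Exact designs}

Given a vector $x$ of values of the test treatments, we call $\phi_k=q^{-1}\sum_{i>0}\xi(i,k)x_i$ the mean of block $k$. Then
\begin{equation}\label{eNx}
(Nx)_i=\sum_k\xi(i,k)(x_i-\phi_k).
\end{equation}
We begin with a single chain. In the following lemma, $h$ is any positive integer.

\begin{lemma}\label{lChain}
The equations
\begin{equation}\label{eLambda}
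\tanh\vartheta\,\tanh h\vartheta=\frac{\lambda}{2-\lambda},\qquad
\frac{4\cosh^2\vartheta}{2-\lambda}+\frac{u-1}{1-\lambda}=q
\end{equation}
have a unique solution with $\vartheta>0$ and $0<\lambda<1$. This $\lambda=\lambda_h$ is the smallest eigenvalue of the information matrix of a chain of $h$ blocks, and
$$t/q=\lambda_1<\lambda_2<\ldots<t/(q-1).$$
Moreover, there are numbers $0=\alpha_0<\ldots<\alpha_h=\lambda$ and $0=\beta_0<\ldots<\beta_h=\lambda$ such that, with $\delta=\alpha_{h-1}$,
\begin{itemize}
\item[(i)] $(1-\lambda)q=u+1-\delta$;
\item[(ii)] $\beta_j=1-(1-\lambda)/(1-\alpha_{h-j})$ for $0\leq j\leq h$;
\item[(iii)] $\alpha_i+\alpha_j\leq\alpha_{i+j}$ for $i+j\leq h-1$, with equality if $i+j=h-1$;
\item[(iv)] $\beta_i+\beta_j\leq\beta_{i+j}$ for $i+j\leq h$, with equality if $i+j=h$.
\end{itemize}
\end{lemma}

\begin{proof}
The first equation defines $\vartheta$ as a strictly increasing function of $\lambda\in(0,1)$ and a strictly decreasing function of $h$. The left side of the second equation then increases in $\lambda$ from $u+1<q$ to infinity, and it decreases in $h$. Hence $\lambda_h$ exists, is unique and strictly increases with $h$.

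Put $\phi_k=\cosh((2k-h-1)\vartheta)$ for $0\leq k\leq h+1$, and $x_j=(\phi_j+\phi_{j+1})/(2-\lambda)$ for $0\leq j\leq h$. The first equation says that $\phi_1=(1-\lambda)\phi_0$. Therefore
$$x_0=\phi_0=\phi_1/(1-\lambda),\qquad x_h=\phi_{h+1}=\phi_h/(1-\lambda).$$
Give the value $x_j$ to the treatment shared by blocks $j$ and $j+1$, and the value $\phi_k/(1-\lambda)$ to every unreplicated treatment in block $k$. The values in block $k$ are then $x_{k-1}$, $x_k$ and $u-1$ copies of $\phi_k/(1-\lambda)$. Since $x_{k-1}+x_k=4\phi_k\cosh^2\vartheta/(2-\lambda)$, the second equation shows that the mean of block $k$ is $\phi_k$. By \eqref{eNx}, we have a positive eigenvector with eigenvalue $\lambda$. The off-diagonal elements of $N$ are non-positive, so this eigenvalue is the smallest by the Perron--Frobenius theorem.

Define $\alpha_j=1-(1-\lambda)x_j/\phi_{j+1}$ and $\beta_j=1-\phi_j/x_j$. Both sequences start at $0$ and end at $\lambda$. The symmetries $\phi_k=\phi_{h+1-k}$ and $x_j=x_{h-j}$ give (ii), and the equation for the mean of block $h$ gives (i). By the addition formula for $\cosh$, there are positive constants $C_1$, $C_2$ such that
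\begin{align*}
\alpha_j&=C_1\big[\tanh((2j-h+1)\vartheta)+\tanh((h-1)\vartheta)\big],\\
\beta_j&=C_2\big[\tanh((2j-h)\vartheta)+\tanh(h\vartheta)\big].
\end{align*}
Thus both sequences are strictly increasing. The increments of $\alpha_0,\ldots,\alpha_{h-1}$ form a symmetric unimodal sequence, so any $j$ consecutive increments have a sum at least as large as the first $j$, with equality for the last $j$. This proves (iii), and (iv) follows in the same way. Finally, (i) reads $q\lambda=t+\delta$, where $\delta<\lambda$, and $\delta=0$ for $h=1$. Hence $\lambda_h<t/(q-1)$ and $\lambda_1=t/q$.
\end{proof}

\begin{theorem}\label{tE}
Let $d\lfloor q/2\rfloor<v\leq d(q-1)$. Then a chain design is $E$-optimal in $D(v,d,q)$. The optimal smallest eigenvalue is the number $\lambda_h$ given by \eqref{eLambda} with $h=\lfloor d/(d-s)\rfloor$.
\end{theorem}

\begin{proof}
The information matrix of a chain design is block diagonal, and its shortest chain has $h$ blocks. By Lemma \ref{lChain}, its smallest eigenvalue is $\lambda=\lambda_h$. Since $q\geq2t+1$, we have $\delta<\lambda<1/2$.

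\emph{A rounding function.} Define a non-decreasing function $F$ on the non-negative integers by
$$F(j)=\alpha_j\quad(0\leq j\leq h-1),\qquad F(h)=\frac{1+\delta}2,\qquad F(j+h+1)=F(j)+1 .$$
Note that $\alpha_h\leq F(h)$. We claim that
\begin{equation}\label{eSuper}
F(i)+F(j)\leq F(i+j)\quad\text{for all }i,j\geq0 .
\end{equation}
Let $1\leq j\leq h-1$ and $S=\alpha_j+\alpha_{h-j}$. By (ii) and (iv),
$$\frac1{1-\alpha_j}+\frac1{1-\alpha_{h-j}}=\frac{2-\lambda}{1-\lambda}\leq3,$$
so $S\leq2/3$ by the inequality between the arithmetic and harmonic means. Also $S\leq2\delta$, and therefore $S=\frac34S+\frac14S\leq(1+\delta)/2$. As $\alpha_{j-1}+\alpha_{h-j}=\delta$ by (iii), we obtain
\begin{equation}\label{eSteps}
\alpha_j+\alpha_{h-j}\leq F(h),\qquad F(h)+\alpha_j\leq1+\alpha_{j-1}.
\end{equation}
It suffices to check \eqref{eSuper} for $1\leq j\leq i\leq h$. If $i<h$, it follows from (iii) when $i+j<h$, from \eqref{eSteps} when $i+j=h$, and from $2\delta\leq1$ when $i+j>h$. If $j<i=h$, it is the second inequality in \eqref{eSteps}. If $i=j=h$, both sides equal $1+\delta$. This proves the claim.

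\emph{Weights and scores.} Suppose that some design has $\lambda_{\min}(N)>\lambda$. Then $N-\lambda I_v$ has a non-negative inverse, so $x=(N-\lambda I_v)^{-1}1_v$ is positive and $Nx>\lambda x$ in each coordinate. Here $1_v$ is the vector of ones. Let $\phi_k$ be the block means of $x$. Give a trial of test treatment $i$ in block $k$ the \emph{weight} $w=(1-\lambda)x_i/\phi_k>0$. By (i) and \eqref{eNx},
\begin{equation}\label{ePack}
\sum_{\text{test trials in block }k}w\leq u+1-\delta,\qquad
\sum_{\text{trials of treatment }i}\Big(1-\frac{1-\lambda}{w}\Big)>\lambda .
\end{equation}
The \emph{score} of the trial is the number of indices $j\in\{0,\ldots,h\}$ for which $w>1-\alpha_j$.

\emph{Every test treatment has total score at least $h+1$.} A trial with score $j\leq h$ has $w\leq1-\alpha_{h-j}$, so $1-(1-\lambda)/w\leq\beta_j$ by (ii). If the scores of a treatment summed to at most $h$, then by (iv) the second sum in \eqref{ePack} would be at most $\beta_h=\lambda$.

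\emph{Every block has total score at most $u(h+1)+1$.} Suppose that the block has $m$ trials with positive score. We may assume that $m\geq u+1$, as otherwise the bound is trivial. Write their scores as $h+1-j_1,\ldots,h+1-j_m$, and let $J=j_1+\ldots+j_m$. The $l$-th of these trials has $w>1-\alpha_{j_l}\geq1-F(j_l)$. Hence \eqref{eSuper} and \eqref{ePack} give $u+1-\delta>m-F(J)$, that is,
$$F(J)>m-u-1+\delta=F\big((m-u-1)(h+1)+h-1\big).$$
Thus $J\geq(m-u-1)(h+1)+h$, and the total score $m(h+1)-J$ is at most $u(h+1)+1$.

Summing the scores over the treatments and over the blocks, we get $(h+1)v\leq d(u(h+1)+1)$. Since $v=ud+c$, this means that $(h+1)c\leq d$, contrary to the definition of $h$.
\end{proof}

\subsection{Interpretation of $E$-optimality}

\cite{Rosa} interpreted the balanced $E$-optimal designs through the criterion
\begin{equation}\label{eSum}
\sum_{i}\Var(\widehat{\tau_i-\tau_0})+\sum_{i\neq j}\big|\Cov(\widehat{\tau_i-\tau_0},\widehat{\tau_j-\tau_0})\big|=1_v^TN^{-1}1_v ,
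\end{equation}
which is also $v^2$ times the variance for the comparison of the average test treatment with the control. With low replication, its minimizers have a simple form.

\begin{theorem}\label{tSum}
Let $q\geq2t+2$. A design minimizes \eqref{eSum} in $D(v,d,q)$ if and only if it is an augmented design.
\end{theorem}

\begin{proof}
Let $\phi_k=q/t-1$ if $z_k\leq t$, and $\phi_k=q/(t+1)-1$ otherwise. The two values differ by $\eta=q/(t(t+1))$. Let $\bar\phi_i=r_i^{-1}\sum_k\xi(i,k)\phi_k$. Inserting $f(k)=\phi_k$ and $f(i)=\bar\phi_i+1/r_i$ in \eqref{eVar}, we obtain
$$1_v^TN^{-1}1_v\geq\sum_k\big[q(1+2\phi_k)-z_k(1+\phi_k)^2\big]-\sum_{i>0}L_i,$$
where
$$L_i=(r_i-1)\Big(1+\frac1{r_i}+2\bar\phi_i\Big)+\sum_k\xi(i,k)(\phi_k-\bar\phi_i)^2 .$$
The term in square brackets is the tangent of $z\mapsto q^2/z-q$ at $t$ or at $t+1$, evaluated at $z_k$. It is therefore at least $q^2/t-q-q\eta(z_k-t)$, with equality only for $z_k\in\{t,t+1\}$.

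If $r_i=1$, then $L_i=0$. Let $r_i\geq2$, and let $\nu$ be the proportion of the trials of treatment $i$ that lie in blocks with $z_k>t$. Then $\bar\phi_i=q/t-1-\nu\eta$, and the last sum in $L_i$ is $r_i\nu(1-\nu)\eta^2\leq(r_i-1)\nu\eta^2$. Because $\nu(\eta-2)\leq q-2t-2$,
$$\frac{L_i}{r_i-1}\leq\frac{2q}t-\frac12+\nu\eta(\eta-2)\leq\frac{2q}t-\frac12+\eta(q-2t-2)=q\eta-\frac12 .$$
Now \eqref{eSpare} gives $1_v^TN^{-1}1_v\geq d(q^2/t-q)-q\eta s$, with strict inequality unless the design is augmented. In an augmented design, block $k$ contributes $q^2/z_k-q$ to \eqref{eSum}, so the bound is attained.
\end{proof}

\begin{corollary}\label{cE}
Let $q\geq2t+2$. There is a design that is both $E$-optimal and optimal for \eqref{eSum} if and only if $s<d/2$.
\end{corollary}

\begin{proof}
An augmented design has $\lambda_{\min}(N)=t/q=\lambda_1$. By Theorem \ref{tE}, it is $E$-optimal exactly when $h=1$, that is, when $s<d/2$.
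\end{proof}

In example \eqref{eExample}, the chain design has $\lambda_{\min}(N)\approx0.310$ and the augmented design has $\lambda_{\min}(N)=0.25$. The respective values of \eqref{eSum} are $22.4$ and $20$.

\section{$A$-optimality}

\subsection{Bounds for the variances}\label{ssBounds}

We bound the variances by expressions that can be summed block by block. For later use, in this subsection $t\geq1$ may be any real number, and the $z_k\geq0$ in the energy may be any real numbers such that $z_k-t$ is an integer and $\En$ is positive definite.

For a trial $p$ of test treatment $i$, put $a_p=1/r_i$. We call $p$ a \emph{link} if $r_i\geq2$. For each block we define the following quantities, omitting the index $k$ where possible. Let $e$ be $z$ plus the number of links in the block, and with sums over these links, let
$$A=\sum_pa_p,\qquad V=\sum_pa_p(1-a_p),\qquad y=e-A,$$
$$x=y-t,\qquad b=1-x,\qquad j=e-t-1,\qquad \ell=\frac{t+b}{t(t+1)}=\frac1t-\frac{x}{t(t+1)} .$$
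Here $j$ is an integer and $e>0$. Since $a_p\leq1/2$ for a link,
\begin{equation}\label{eFacts}
A=j+b,\qquad A/2\leq V\leq y/2,\qquad e\leq2y .
\end{equation}
The main term in our bound for $R_k$ is
$$g=\begin{cases}
\displaystyle\ell+\frac{V-x+(t+1)x^2/e}{t^2(t+1)}&\text{if }x\leq1,\\[3mm]
\displaystyle\frac1y+\frac{V}{(t+1/2)y^2}&\text{if }x>1 .
\end{cases}$$
The correction terms are
$$\pi_p=\Big(\frac1{t+1}-\frac1{y_{k(p)}+a_p}\Big)_+,\qquad
\chi=\frac1{t^2}\sum_pa_p(1-a_p)\pi_p,\qquad
\epsilon=\frac1{t^2}\sum_pa_p^2\sum_{p'\sim p}\pi_{p'},$$
where $p'\sim p$ runs over the other trials of the treatment used in $p$. Counting by treatments shows that
\begin{equation}\label{eCharge}
\sum_k\epsilon_k=\sum_k\chi_k .
\end{equation}
As $y+a_p\leq\min(e,y+1/2)$, we also have
\begin{equation}\label{eChi}
\chi=0\ \text{ if }j\leq0,\qquad t^2(t+1)\chi\leq V\,\frac{(x-1/2)_+}{y+1/2}.
\end{equation}

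\begin{lemma}\label{lLocal}
Every block satisfies $R_k\geq g_k-\epsilon_k$. Every replicated test treatment $i$ satisfies
$$R_i\geq\sum_{p:\,i(p)=i}\Big[\Big(1+\frac1t\Big)a_p^2-\Big(1+\frac1t\Big)^2a_p^2\pi_p\Big].$$
\end{lemma}

\begin{proof}
Fix a vertex $o$ and consider the universal covering tree of its component of $\Gamma$, rooted at a copy $\tilde o$ of $o$. Give each copy of block $k$ the coefficient $z_k$, and let $\tilde\En$ be the resulting energy. For a finitely supported function $f$ on the tree, let $\bar f(w)$ be the Euclidean norm of the values of $f$ at the copies of the vertex $w$. The copies of an edge of $\Gamma$ match the copies of its two ends bijectively, so the triangle inequality gives $\En(\bar f)\leq\tilde\En(f)$. By \eqref{eVar},
\begin{equation}\label{eCover}
R_o\geq2f(\tilde o)-\tilde\En(f).
\end{equation}

Suppose that a copy of a replicated treatment has been given the value $\psi$, and let $p$ be an edge leading from it away from the root. We continue $f$ along this branch as follows. The block at the end of $p$ receives $\phi'=\psi/(y_{k(p)}+a_p)$. Each further test treatment $i'$ adjacent to that block receives $\phi'/r_{i'}$, and all later vertices receive zero. The energy of the branch, including the edge $p$, is
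$$(\psi-\phi')^2+(y_{k(p)}+a_p-1)\phi'^2=\psi^2\Big(1-\frac1{y_{k(p)}+a_p}\Big)\leq\psi^2\Big(\frac t{t+1}+\pi_p\Big).$$
For $o=i$, the value $\psi=(1+1/t)/r_i$ at the root now gives the second assertion.

For $o=k$, give the value $\phi$ to the root and its unreplicated neighbors. Give the value $\psi_p\in[0,a_p/t]$ to the neighbor at the end of the link $p$, and continue as above. The right side of \eqref{eCover} is then at least
$$2\phi-z\phi^2-\sum_p\Big[(\phi-\psi_p)^2+\Big(\frac1{a_p}-1\Big)\frac t{t+1}\psi_p^2\Big]-\epsilon .$$
If $x\leq1$, take $\psi_p=a_p/t$ and $\phi=(t+A)/(te)$. Using $t+A=e-x$, the expression becomes
$$\frac1{t^2}\Big[\frac{(t+A)^2}e-A+\frac V{t+1}\Big]-\epsilon=\frac1{t^2}\Big[t-x+\frac{x^2}e+\frac V{t+1}\Big]-\epsilon=g-\epsilon .$$
If $x>1$, take $\phi=1/y$ and $\psi_p=(t+1)a_p/((t+a_p)y)\leq a_p/t$. The expression becomes
$$\frac1y+\frac1{y^2}\sum_p\frac{a_p(1-a_p)}{t+a_p}-\epsilon\geq g-\epsilon. \qedhere$$
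\end{proof}

Define the convex function
\begin{equation}\label{eH}
H(b)=\sup_{m=1,2,\ldots}\frac{(2m+1)b-1}{m(m+1)} .
\end{equation}
It interpolates $b^2$ linearly between the points $1,1/2,1/3,\ldots$, it vanishes for $b\leq0$, and it equals $(3b-1)/2$ for $b\geq1/2$. Put $\Delta=V-b+H(b)$. We call a block \emph{simple} if it has $z=t$ and at most one link, or $z=t+1$ and no link.

\begin{lemma}\label{lBlock}
Let $M=\frac32(t+3)^3$. Every block satisfies $\Delta\geq0$ and
\begin{equation}\label{eBlock}
M\Big(g-\ell-\frac{16}{15}\chi\Big)\geq\Big(1+\frac1t\Big)\Delta+\Big(j\Big(g-\frac1t\Big)\Big)_+ ,
\end{equation}
and \eqref{eBlock} is strict unless the block is simple.
\end{lemma}

\begin{proof}
Put $P=t^2(t+1)(g-\ell-\frac{16}{15}\chi)$ and $\gamma=t(t+1)^2/M<2/3$. When the last term of \eqref{eBlock} vanishes, the inequality reads $P\geq\gamma\Delta$. If $x\leq1/2$, then $\chi=0$, $e\leq2t+1$ and $j\leq t$. If $x>0$, then $j\geq0$. We shall use $M-t>\frac43t(t+1)^2$.

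\emph{Case 1: $x\leq0$.} Here $\Delta=V+|x|/2$ and $P\geq V+|x|$. Hence $g\geq\ell\geq1/t$, and the last term of \eqref{eBlock} is at most $t(g-\ell)+|x|/2$. So it suffices that $(M-t)P\geq t(t+1)^2(V+|x|)$. This holds, and strictly unless $V=x=0$, in which case the block is simple.

\emph{Case 2: $x>0$ and $j=0$.} Here $\chi=0$, $b=A\in[0,1)$ and
$$P=V-b+b^2=A^2-\sum_pa_p^2\geq0,\qquad\Delta=P+H(A)-A^2\geq0 .$$
If $A=0$, then $P=\Delta=0$. Otherwise choose the integer $m$ with $1/(m+1)\leq A<1/m$, and put $a=1/(m+1)$. Each $a_p$ is the reciprocal of an integer, so $a_p\leq a$. As $a\leq A\leq2a$, it follows that $\sum_pa_p^2\leq a^2+(A-a)^2$, that is, $P\geq2a(A-a)$. Therefore
$$H(A)-A^2=(A-a)(1/m-A)\leq a(A-a)\leq P/2 .$$
Thus $P\geq\frac23\Delta$, and $P>\gamma\Delta$ unless $P=0$. If $P=0$, the block has at most one link and is simple.

\emph{Case 3: $0<x\leq1/2$ and $j\geq1$.} By \eqref{eFacts}, $V\geq3/4$, so $\Delta=V-x/2\geq1/2$. Also
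$$P\geq V-x+x^2/2\geq\Delta-1/8\geq\tfrac34\Delta .$$
The last term of \eqref{eBlock} is at most $t(g-\ell)$, and $(M-t)P>t(t+1)^2\Delta$.

\emph{Case 4: $1/2<x\leq1$ and $j\geq1$.} From $V\leq y/2$ we get
$$t^2(t+1)(g-1/t)\leq y/2-x+x^2-tx=(x-1/2)(x-t)\leq0,$$
so the last term of \eqref{eBlock} vanishes. Put $W=V-b/2$. By \eqref{eFacts}, $W\geq j/2\geq1/2$, and hence $V\leq(2-x)W$. Since $0\leq H(b)\leq b/2$, we have $0<\Delta\leq W$. Using \eqref{eChi} and $(2-x)(x-1/2)\leq1/2$,
\begin{align*}
P&\geq W-(1-x)\Big(x-\frac12\Big)-\frac{jx^2}e-\frac{8W}{15(t+1)}\\
&\geq W\Big[1-(1-x)(2x-1)-\frac{2x^2}{t+2}-\frac8{15(t+1)}\Big].
\end{align*}
Let $\nu=4/(t+3)\in(0,1]$. Then $1/(t+2)\leq\nu/3$ and $1/(t+1)\leq\nu/2$, so it suffices to show that
$$1-(1-x)(2x-1)-\nu\Big(\frac{2x^2}3+\frac4{15}\Big)>\frac23\Big(1-\frac{3\nu}4\Big)\Big(1-\frac\nu2\Big)^2=\gamma .$$
The left side is affine in $\nu$ and the right side is convex on $[0,1]$. At $\nu=0$, the left side is at least $7/8>2/3$. At $\nu=1$, it is smallest for $x=1$, where it equals $1/15>1/24$.

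\emph{Case 5: $x>1$.} Here $j\geq1$ and $g\leq2/(2t+1)<1/t$, so the last term of \eqref{eBlock} again vanishes. Put $w=x-1>0$ and $\rho=t/(t+1)$. Then $\Delta=V+w$, and $\gamma\leq\frac23\rho^4$ because $(t+1)^2\leq t(t+3)$. By \eqref{eChi},
$$P-\gamma\Delta\geq\frac{txw}y+V\Big[\frac{t^2(t+1)}{(t+1/2)y^2}-\frac{16}{15}\cdot\frac{w+1/2}{y+1/2}\Big]-\gamma(V+w).$$
The right side is affine in $V\in[0,y/2]$. At $V=0$ it is positive, since $tx/y\geq\rho>\gamma$. At $V=y/2$, we multiply it by $2y$ and use
$$\frac{t^2(t+1)}{t+1/2}\geq t^2+\frac t3,\qquad\frac{y^2}{y+1/2}\leq y-\frac25,$$
$$\gamma y(y+2w)\leq\tfrac23\rho^4(t+1+2w)^2\leq\rho^2t^2+8\rho^4w^2 .$$
The result is at least
$$\Big(2t-\frac{16}{15}-8\rho^4\Big)w^2+\Big(\frac{14t}{15}-\frac{88}{75}\Big)w+\Big(\rho^2(2t+1)-\frac t5-\frac8{25}\Big).$$
All three coefficients increase with $t\geq1$; for the first one, note that the derivative of $8\rho^4$ is $32t^3/(t+1)^5\leq2$. At $t=1$, the polynomial is $\frac{13}{30}w^2-\frac6{25}w+\frac{23}{100}$, which is positive because its discriminant is negative.
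\end{proof}

\subsection{Exact designs}

We return to the original meaning of $t$ and $z_k$. The sum of the $y_k$ is the left side of \eqref{eSpare}, so for every design
\begin{equation}\label{eSumb}
\sum_kb_k=c,\qquad\sum_k\ell_k=\frac ct+\frac s{t+1}.
\end{equation}

\begin{theorem}\label{tA}
Let $q\geq t+1+\frac32(t+3)^3$. A design is $A$-optimal in $D(v,d,q)$ if and only if it is a star design. The optimal value of $\tr\,N^{-1}$ is
\begin{equation}\label{eAvalue}
u\Big(d+\frac ct+\frac s{t+1}\Big)+\Big(1+\frac1t\Big)\frac{(2h+1)c-d}{h(h+1)} .
\end{equation}
\end{theorem}

\begin{proof}
Block $k$ contains $u-j_k\leq q$ unreplicated test treatments, each with variance $1+R_k$. We add the bounds of Lemma \ref{lLocal} over all test treatments. Using \eqref{eCharge} and $a_p^2\leq a_p(1-a_p)$ for links, we get
$$\tr\,N^{-1}\geq\sum_k\Big[(u-j_k)(1+g_k)+\Big(1+\frac1t\Big)(A_k-V_k)-\big(q+(t+1)^2\big)\chi_k\Big].$$
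We have $u\geq M\geq15(t+1)(t+2)$, so $q+(t+1)^2=u+(t+1)(t+2)\leq\frac{16}{15}u$. Moreover, $A-V=j+H(b)-\Delta$. The term of a block is therefore at least
$$u(1+\ell)+\Big(1+\frac1t\Big)H(b)+\Big\{u\Big(g-\ell-\frac{16}{15}\chi\Big)-\Big(1+\frac1t\Big)\Delta-j\Big(g-\frac1t\Big)\Big\}.$$
By Lemma \ref{lBlock}, the expression in braces is non-negative, and it is positive unless the block is simple. Bounding $H(b_k)$ from below by the term $m=h$ of \eqref{eH} and applying \eqref{eSumb}, we see that $\tr\,N^{-1}$ is at least \eqref{eAvalue}.

Suppose that equality holds. Then all blocks are simple. A block with $t+1$ control trials has $b=0$. The other blocks fall into groups: the $m\geq2$ blocks that contain a given replicated test treatment, or a single block with no link ($m=1$). The blocks of such a group have $b=1/m$. Among the points $0,1,1/2,1/3,\ldots$, our lower bound for $H$ is attained only at $1/h$ and $1/(h+1)$. Hence every block lies in a group of size $h$ or $h+1$, and there are $\sum_kb_k=c$ groups. The design is thus a star design.

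Conversely, consider a group of $m$ blocks in a star design. The series and parallel laws give $R_i=(1+1/t)/m$ for its common treatment and $R_k=(t+1/m)/(t(t+1))=\ell_k$ for its blocks. So the group contributes $u(1+\ell_k)+(1+1/t)H(b_k)$ per block, and \eqref{eAvalue} is attained.
\end{proof}

The condition on $q$ is asymptotically the best possible one that depends on $t$ alone.

\begin{proposition}\label{pSharp}
Let $0<\kappa<3/2$. There are $d$ and $s$ such that, for all sufficiently large $t$ and $u=\lfloor\kappa t^3\rfloor$, the star design is not $A$-optimal.
\end{proposition}

\begin{proof}
Fix an integer $m\geq3$ with $\kappa+1/m<3/2$, and arrange $d=2m$ blocks in a $2\times m$ array. Let each block contain $t-1$ control trials, a test treatment common to its row, a test treatment common to its column, and $u$ unreplicated test treatments. Then $c=m+2$, $s=m-2$ and $h=1$.

The inverse of the matrix $(G_{kl})_{k,l}$ indexed by the blocks is $(t+1)I_d-P_1-P_2$, where $P_1$ and $P_2$ average over the rows and the columns. Its eigenvalues are $t-1$, $t$ and $t+1$, with multiplicities $1$, $m$ and $m-1$. By \eqref{eRi}, as $t\to\infty$,
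$$\tr\,N^{-1}=u\Big(d+\frac1{t-1}+\frac mt+\frac{m-1}{t+1}\Big)+\frac m2+\frac2m+o(1).$$
The star design has the value \eqref{eAvalue}, whose last term is $m/2+3+o(1)$. The difference is $2u/(t^3-t)+2/m-3+o(1)$, which is eventually negative.
\end{proof}

\section{$R$-optimality}

The $R$-criterion measures the volume of the Bonferroni confidence rectangle. For large blocks, it prefers unequal numbers of control trials to the shared treatments of a star design.

\begin{theorem}\label{tR}
Let $q\geq t+1+180(t+2)^4\log(n-v+1)$. A design is $R$-optimal in $D(v,d,q)$ if and only if it is an augmented design.
\end{theorem}

\begin{proof}
Let $L=\log(n-v+1)>1/2$. By \eqref{eSpare}, $\log r_i\leq L$. From \eqref{eRi}, the non-negativity of $G$ and the concavity of the logarithm,
$$\log R_i\geq-\log r_i+\frac1{r_i}\sum_k\xi(i,k)\log(1+R_k).$$
The sum of $a_p$ over all test trials of block $k$ is $u+b_k\in[0,q]$. Also $\sum_i\log r_i\leq L\sum_kA_k\leq2L\sum_kV_k$. Therefore
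\begin{equation}\label{eR}
\log\Psi_R\geq\int_0^1\sum_k\frac{u+b_k}{1/R_k+\omega}\,d\omega-2L\sum_kV_k ,
\end{equation}
with equality for an augmented design.

Fix $\omega\in[0,1]$ and put $T=t+\omega$. We apply Section \ref{ssBounds} with $T$ and $z_k+\omega$ in place of $t$ and $z_k$. This leaves $x$, $b$, $j$, $V$ and $\Delta$ unchanged. Below, $y$, $\ell$, $g$, $\pi$, $\chi$ and $\epsilon$ refer to the shifted data, while $R_k$ and $\tilde\En$ refer to the original design.

Let $f$ be the function built for block $k$ in the proof of Lemma \ref{lLocal} from the shifted data, with value $\phi$ at the root. Let $Q_k\geq0$ be the sum of the squares of its values at the other block vertices of the tree. The shifted energy of $f$ is $\tilde\En(f)+\omega\phi^2+\omega Q_k$. Applying \eqref{eCover} to multiples of $f$ gives $\phi^2/R_k\leq\tilde\En(f)$. Hence
$$\frac1{1/R_k+\omega}\geq2\phi-\phi^2\Big(\frac1{R_k}+\omega\Big)\geq2\phi-\tilde\En(f)-\omega\phi^2\geq g_k-\epsilon_k+\omega Q_k .$$
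For any link, $(y_{k(p)}+a_p)^{-2}\geq(T+1)^{-2}-\pi_p$. A block in Case 2 of Lemma \ref{lBlock} has $\psi_p=a_p/T$, and so $Q_k\geq V_k/(T(T+1))^2-\epsilon_k$. Let $\iota_k=1$ for such a block and $\iota_k=0$ otherwise. Keeping only $1/30$ of the term $\omega Q_k$, we obtain for every block
\begin{equation}\label{eRblock}
\frac{u+b_k}{1/R_k+\omega}\geq(u+b_k)g_k-\frac{31}{30}q\epsilon_k+\frac{\iota_k\,u\omega V_k}{30(t+2)^4}.
\end{equation}
Here $\frac{31}{30}q\leq\frac{16}{15}u$, because $u\geq31(t+1)$.

Next, $b(g-1/T)\geq-V/2$ for every block. Indeed, $g\leq1/T$ for $b<0$ (Case 5), and $g\geq1/T$ for $b\geq1$ (Case 1). For $0\leq b<1$, we have $g\geq\ell$ by Lemma \ref{lBlock}, so $b(g-1/T)\geq-b(1-b)/2$. Finally, $b(1-b)\leq V$, since $V-b+b^2\geq0$ in Case 2 and $V\geq1/2$ in Cases 3 and 4.

Let $U$ be the sum of $V$ and the distance of $b$ from $[0,1]$. In Case 2, $U=V$. In the other cases $\Delta\geq U/2$; for Cases 3 and 4 this follows from $V\geq1/2$ and $H(b)-b\geq-1/4$. Thus Lemma \ref{lBlock} gives
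$$g_k-\ell_k-\frac{16}{15}\chi_k\geq\frac{(1-\iota_k)U_k}{3(t+4)^3}\geq\frac{(1-\iota_k)\,\omega U_k}{30(t+2)^4}.$$
Summing \eqref{eRblock} and using \eqref{eCharge}, we arrive at
$$\sum_k\frac{u+b_k}{1/R_k+\omega}\geq\sum_k\Big(u\ell_k+\frac{b_k}T\Big)+\sum_k\Big(\frac{u\omega U_k}{30(t+2)^4}-\frac{V_k}2\Big).$$
The first sum on the right is the same for all designs, since its terms are affine in $b_k$ and $\sum_kb_k=c$. For an augmented design $\xi^*$, it equals the left side. Hence \eqref{eR} yields
$$\log\Psi_R(\xi)-\log\Psi_R(\xi^*)\geq\Big(\frac u{60(t+2)^4}-\frac12-2L\Big)\sum_kU_k\geq\Big(L-\frac12\Big)\sum_kU_k .$$
The last sum is positive unless there are no links and every $z_k$ is $t$ or $t+1$, that is, unless $\xi$ is augmented.
\end{proof}

\begin{corollary}\label{cR}
Under the condition of Theorem \ref{tR}, the $A$-optimal and the $R$-optimal designs coincide if $d$ divides $v$. Otherwise, no design is optimal for both criteria.
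\end{corollary}

\begin{proof}
The condition of Theorem \ref{tR} implies that of Theorem \ref{tA}, and a star design is augmented exactly when $s=0$.
\end{proof}

We have not tried to optimize the constant $180$, but the fourth power of $t$ is needed. For $d=2$ and $s=1$, the value of $\log\Psi_R$ for the star design minus that for the augmented design is
$$-u\log\Big(1-\frac1{(2t^2+4t+1)^2}\Big)-\log2 .$$
So the augmented design is not $R$-optimal until $u$ reaches $(4\log2+o(1))t^4$.

\section{Discussion}

For blocks of equal size, Theorem \ref{tE} provides an $E$-optimal exact design for every feasible number of test treatments above $d\lfloor q/2\rfloor$. The design can be written down from $v$, $d$ and $q$, with no search and no question of existence. The optimal value depends on the remainder $s$ only through $\lfloor d/(d-s)\rfloor$, and it stays between $t/q$ and $t/(q-1)$. In particular, fewer than $d/2$ trials beyond $v+td$ do not improve the $E$-criterion at all. We have not described all $E$-optimal designs.

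The coincidences found by \cite{Rosa} for balanced designs turn out to depend on the same remainder. For $q\geq2t+2$, the interpretation of $E$-optimality through variances and covariances remains valid for some $E$-optimal design if $s<d/2$, and for none if $s\geq d/2$. For blocks as large as in Theorem \ref{tR}, $A$-optimality implies $R$-optimality only if $s=0$. In that range the criteria agree on placing at least $t$ control trials in each block, in the sense that each has an optimal design that does so. They differ in how the remaining $s$ trials are spent: on chains for $E$-optimality, on stars for $A$-optimality, and on the control for $R$-optimality and for \eqref{eSum}.

Our results on $A$- and $R$-optimality require large blocks, and Proposition \ref{pSharp} and the example after Corollary \ref{cR} show that other structures can be better for smaller ones. The exact optima for those block sizes are not determined here. Neither are the $E$-optimal designs for general $v\leq d\lfloor q/2\rfloor$ or for unequal block sizes, although the reduction to the packing problem \eqref{ePack} has an analogue in both settings.

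\end{document}
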